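# Exact sampling from perpetuities down to the entropy threshold, for almost every discount factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the equation $X\stackrel{\mathcal L}{=}qAX+B$ with $0<q<1$, where $\log|A|$ is integrable and centred, $\log^+|B|$ is integrable, and $B$ is not identically zero. Let $h$ be the entropy rate of the coefficients. We prove that for almost every $q>e^{-h}$ the solution has a lower semicontinuous density, and so can be sampled exactly in the real-number model. For $q<e^{-h}$ it cannot, unless it is constant. No density is assumed for $(A,B)$. In general the sampler reads a table stored in a real constant. When $(A,B)$ takes finitely many values, finitely many integers replace the table. The samplers halt almost surely, but we do not bound their mean running time.

## 1 Introduction

Many distributions are known only through an equation that they satisfy. Iterating the equation gives a Markov chain, and hence approximate samples. When copies of the chain can be made to meet, coupling from the past (CFTP) [18] gives exact ones.

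We ask when exact sampling is possible at all for the perpetuity equation
$$X\stackrel{\mathcal L}{=}qAX+B,\qquad 0<q<1, \tag{1}$$
with $(A,B)$ independent of $X$. We assume throughout that $(A,B)$ is not constant, that $A\neq0$ almost surely, and that
$$\mathbb E|\log|A||<\infty,\quad \mathbb E\log|A|=0,\quad \mathbb E\log^+|B|<\infty,\quad \mathbb P\{B\ne0\}>0. \tag{2}$$
Centring $\log|A|$ is a normalization that puts the contraction rate into the discount factor $q$. The coefficients may be dependent, signed and unbounded.

Fawzi [9] set out to find a general exact method for such equations. He treated $X\stackrel{\mathcal L}{=}A(1+X)$ when $A$ has a suitable density, and $X\stackrel{\mathcal L}{=}qX+B$ when $B$ is exponential. Other samplers appear in [2, 5, 6, 7, 11], and all use a density in the coefficients. Kendall's general construction [15] needs convergence in total variation.

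These methods fail as soon as the exponential $B$ is replaced by a Poisson variable or a coin. The chain started from a point is then discrete at all times, while its limit has no atoms. No CFTP algorithm that returns the state of such a chain can be exact.

We show that, for almost every $q$, the question is decided by entropy. Let $(A_n,B_n)_{n\in\mathbb Z}$ be independent copies of $(A,B)$ and let $\Pi_n=A_0\cdots A_{n-1}$. The solution of (1) is
$$X(q)=\sum_{n\ge0}\Pi_nB_nq^n .$$
Let $H$ be Shannon entropy, taken to be infinite for a law that is not discrete. Put $h=\infty$ if $H(A,B)=\infty$, and otherwise
$$h=\lim_{n\to\infty}\frac1n H(B_0,\Pi_1B_1,\dots,\Pi_{n-1}B_{n-1},\Pi_n).$$
The limit exists by subadditivity.

**Theorem 1.** *Under the assumptions above:*

1. *For Lebesgue almost every $q\in(e^{-h},1)$, $X(q)$ has a lower semicontinuous density, and it has an exact sampler in the sense of Section 2.2.*
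2. *For every $q\in(0,e^{-h})$, $X(q)$ has no exact sampler, with the exception of at most one $q$ at which it is constant.*

**Theorem 2.** *Suppose also that $(A,B)$ takes finitely many values. For almost every $q\in(e^{-h},1)$ there is an exact sampler that uses four uniforms, arithmetic and comparisons. Its constants are $q$, the values and probabilities of $(A,B)$, and finitely many integers depending on these. It expands the series to a random depth with an exponential tail.*

For $X\stackrel{\mathcal L}{=}qX+B$ we have $h=H(B)$. The threshold $e^{-h}$ is $1/2$ for a fair coin, about $0.271$ for a Poisson variable of mean 1, and $0$ for any $B$ that is not discrete. For $B=A$, which is a rescaling of Fawzi's first family, $h=H(A)$.

"Almost every" cannot become "every", because of Erdős's singular examples [8]. Lower semicontinuity cannot become continuity either. If $A=1$ and $B$ has an atom of mass $p>q$, some intervals of length $O(q^n)$ have mass of order at least $p^n$, so the density is unbounded. Our proof does not identify the exceptional $q$, and it does not compute the integers in Theorem 2.

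The closest earlier results concern absolute continuity for finitely many maps. Solomyak [22] proved it for the fair coin and almost every $q>1/2$, with a continuous density for almost every $q>2^{-1/2}$. Hochman's dimension theorem [13] led to absolute continuity for typical contracting systems above the entropy threshold [19, 20]. For Bernoulli convolutions there are $L^p$ estimates [21], recently made sharp for many algebraic parameters [4], and explicit examples with continuous densities [16]. Absolute continuity and $L^p$ bounds do not give a sampler. By Lemma 1 below, one needs a lower bound for the density on whole intervals, and this is what we prove.

There are two main problems. We must find a part of the randomness that spreads $X$ evenly, and we must turn an estimate valid at most points into one valid at every point.

## 2 Preliminaries

### 2.1 Notations

We write $|E|$ for Lebesgue measure and $\#E$ for cardinality. The norm $\|f\|_{C^2}$ is the sum of the suprema of $|f|$, $|f'|$ and $|f''|$. "With high probability" (whp) means with probability tending to 1. Conditional entropy is the mean entropy of the conditional law.

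Given $L$, *block* $j$ consists of the pairs with indices $jL,\dots,jL+L-1$. Let $P_0(z)=\sum_{n<L}\Pi_nB_nz^n$, and let $P_j$ be the same function of block $j$. Then
$$X(z)=\sum_{j\ge0}\Pi_{jL}z^{jL}P_j(z).$$
By (2), $|\Pi_n|=e^{o(n)}$ and $X$ is analytic in the unit disc, almost surely.

### 2.2 Sampling

A *sampler* is a finite program with real registers and finitely many real constants, which halts with probability one. It may draw independent uniforms, compare numbers and take integer parts. It may also apply arithmetic operations and other real-analytic functions on their open domains. The following observation is elementary, and we make no claim of novelty for it.

**Lemma 1.** *A law without atoms has an exact sampler if and only if it has a lower semicontinuous density $f:\mathbb R\to[0,\infty]$.*

*Proof.* Fix one of the countably many finite lists of outcomes of the comparisons and integer parts. A nonconstant analytic function on a connected open set has null level sets. By induction along the computation, the uniforms that produce the list form, up to a null set, an open set on which all registers are analytic. On each component the output is nonconstant, since there are no atoms. Its gradient is therefore nonzero off a relatively closed null set. By the implicit function theorem and a partition of unity, the output has a density that is a countable sum of nonnegative continuous functions.

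Conversely, $\{(x,v):0<v<f(x)\}$ is open, so it is a union of dyadic squares with disjoint interiors. Store their list in the digits of a real constant. Choose a square with probability equal to its area, and return a uniform point of its base. □

### 2.3 Stochastic equations

We prove part 2 of Theorem 1. By a theorem of Grincevičius (see [1, Theorem 1.3]), a convergent perpetuity with $A\ne0$ is either constant or without atoms. It equals the constant $x$ only if $qAx+B=x$ almost surely. Under our assumptions this cannot happen for two values of $q$.

Let $q<e^{-h}$. Choose $L$ and $h_1$ with $H(P_0,\Pi_L)/L<h_1<\log(1/q)$. By the law of large numbers, the sum of the first $n$ blocks lies whp in a fixed set of at most $e^{nLh_1}$ points. For each $\varepsilon>0$, the remainder is whp at most $q^{nL}e^{\varepsilon n}$ in modulus. So $X(q)$ lies whp in sets whose measure tends to zero. Its law is singular, and Lemma 1 applies. □

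### 2.4 Projections

We use Bourgain's projection theorem [3], in the form of [12, Theorem 1].

**Projection theorem.** *For $0<\beta<2$ and $\kappa>0$ there is $\varepsilon_0>0$ such that the following holds for small $\delta$. Let $\mathcal A$ be a $\delta$-separated subset of the unit disc with $\#\mathcal A\ge\delta^{-\beta+\varepsilon_0}$, and let $\nu$ be a probability measure on directions. Suppose that, for all $\rho\ge\delta$, discs of radius $\rho$ contain a proportion at most $\delta^{-\varepsilon_0}\rho^\kappa$ of $\mathcal A$, and arcs of length $\rho$ have $\nu$-measure at most $\delta^{-\varepsilon_0}\rho^\kappa$. Then there is a set of directions of measure at least $1-\delta^{\varepsilon_0}$ in which the projection of every $\mathcal A'\subset\mathcal A$ with $\#\mathcal A'\ge\delta^{\varepsilon_0}\#\mathcal A$ needs at least $\delta^{-\beta/2-\varepsilon_0}$ intervals of length $\delta$ to cover it.*

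A *row* is a pair $(b,\Lambda)$ with $b\in\mathbb R$ and $\Lambda\subset\mathbb Z$ finite. It *contains* $(k,y)\in\mathbb Z^2$ if $\lfloor y-kb\rfloor\in\Lambda$.

**Lemma 2.** *For $0<\alpha<1$ and $0<c\le1$ there is $\gamma\in(0,1)$ such that the following holds for large integers $S$. Let $\sigma$ be a measure of mass at most $S^\gamma$ on rows satisfying*
$$|b|\le S^\gamma,\qquad \#(\Lambda\cap W)\le S^\gamma\min(|W|,S)^\alpha\quad\text{for all intervals with }|W|\ge1.$$
*Suppose that $\sigma\{|b-b_0|\le\rho\}\le S^\gamma\rho^c$ for all $b_0$ and all $\rho\ge1/S$. If each point of $\mathcal K\subset\{0,\dots,S-1\}^2$ is contained in rows of total mass at least $S^{-\gamma}$, then*
$$\#\mathcal K\le S^{\alpha-\gamma}\int\#\Lambda\,d\sigma .$$

*Proof.* Let $m=\int\#\Lambda\,d\sigma$, and suppose that $\#\mathcal K>S^{\alpha-\gamma}m$. Rows with $\#\Lambda>2S^\gamma m$ have mass at most $S^{-\gamma}/2$. Put $\rho_0=(S^{-2\gamma}/4)^{1/c}$, and consider pairs of the remaining rows with $|b-b'|>\rho_0$. For each point of $\mathcal K$, the pairs whose two rows contain it have $\sigma\otimes\sigma$-mass at least $S^{-2\gamma}/8$.

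For such a pair, the two integers $\lfloor y-kb\rfloor$ and $\lfloor y-kb'\rfloor$ leave $O(1/\rho_0)$ choices of $(k,y)$. Integrating over pairs gives
$$\#\mathcal K\le S^{O(\gamma)}m^2,\qquad \#(\mathcal K\cap Q)\le S^{O(\gamma)}w^{2\alpha}$$
for every square $Q$ of side $w\ge1$. The first bound and our supposition give $m\ge S^{\alpha-O(\gamma)}$, and so $\#\mathcal K\ge S^{2\alpha-O(\gamma)}$.

By averaging, the rows that contain at least $S^{-3\gamma}\#\mathcal K$ points of $\mathcal K$ have mass at least $S^{-\gamma}/2$. Normalize $\sigma$ on these rows and let $\nu$ be the law of the direction $(-b,1)$. Arcs of length $\rho\ge1/(2S)$ have measure at most $S^{O(\gamma)}\rho^c$.

For small $\gamma$, the projection theorem applies to $\mathcal K/(2S)$ with $\beta=2\alpha$ and $\kappa=\min(c,2\alpha)$. So one of these rows has $\#\Lambda\ge S^{\alpha+\varepsilon_0}$. This contradicts $\#\Lambda\le S^{\alpha+\gamma}$. □

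### 2.5 Problems to face

The density of $X$ may be unbounded, so we work with conditional laws. We will reveal part of the coefficients in such a way that the conditional law has a continuous density almost surely. An average of continuous densities is lower semicontinuous.

Section 3 gives a criterion for continuity. It asks for small-ball bounds on a sum of independent terms and on its derivative in $q$. Section 4 obtains these bounds from entropy.

Conditioning on the multiset of maps in a block is taken from [19]. Passing from one block to many is in the spirit of [10, 14]. The integration by parts in Section 3.1 follows [17], and bounds on the order of vanishing of differences of series are used in [13].

## 3 Smoothing at one scale

**Proposition 3.** *For $0<c\le1$ there is $\varepsilon>0$ such that the following holds for all $N\ge1/\varepsilon$. Let $(T_t)_{0\le t\le1}$ be random $C^2$ functions on $[0,1]$ with $\|T_t\|_{C^2}\le N^{t+\varepsilon}$ almost surely. Suppose that, for all $s\le u\le t$, the increment $D=T_t-T_s$ is independent of $T_s$ and satisfies*
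$$\mathbb P\{|D(q)-y|\le N^s,\ |D'(q)-b|\le N^u\}\le N^{\varepsilon-(t-s)-c(t-u)} \tag{3}$$
*for all $q,y,b$. Let $\psi$ be 1-Lipschitz and supported in $[-1,1]$, with $\int\psi=0$. Then*
$$\sup_y\,|N\,\mathbb E\psi(y-T_1(q))|\le N^{-\varepsilon}$$
*outside a set of $q$ of measure at most $N^{-\varepsilon}$.*

The proof occupies this section. If the proposition is false, there is a sequence of counterexamples with $\varepsilon\to0$ and $N\to\infty$. We work along this sequence. We write $a\lessapprox b$ for $a\le N^{o(1)}b$, uniformly in all variables other than the exponents, which are fixed.

Define
$$F_t(q,y)=N^t\,\mathbb E\psi(y-T_t(q)),\qquad E_t(\eta)=\{(q,y):|F_t(q,y)|\ge N^{-\eta}\},$$
and let $E_t(\eta)_q$ be the section at $q$. Independence gives
$$F_t(q,y)=N^{t-s}\,\mathbb E F_s(q,y-D(q)). \tag{4}$$
Taking $u=t$ in (3) shows that $D(q)$ falls in any interval of length $\lessapprox N^s$ with probability $\lessapprox N^{s-t}$. Hence $|F_t|\lessapprox1$, the support of $F_t$ lies in $|y|\lessapprox N^t$, and
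$$|F_t(q,y)-F_t(q',y')|\lessapprox N^t|q-q'|+|y-y'|. \tag{5}$$
For fixed $\eta>0$ and large $N$, there are two consequences.

- **Descent.** If $y\in E_t(\eta)_q$, then $N^{t-s}\mathbb P\{y-D(q)\in E_s(2\eta)_q\}\ge N^{-2\eta}$. Indeed, the other values of $D$ contribute $\lessapprox N^{-2\eta}$ to (4).
- **Thickening.** If a rectangle in $[0,1]\times\mathbb R$ with sides of order $N^{-t}$ and $1$ meets $E_t(\eta)$, then a proportion at least $N^{-3\eta}$ of it lies in $E_t(2\eta)$. This follows from (5).

Call $\alpha$ *admissible* if for each $t\in(0,1]$ there is $\eta>0$ such that, for large $N$,
$$|E_t(\eta)_q|\le N^{\alpha t}$$
outside a set of $q$ of measure at most $N^{-\eta}$. This property survives increasing $\alpha$ or decreasing $\eta$.

### 3.1 A first saving

We show that $1-c/8$ is admissible. Let $Y$ be the difference of two independent copies of $T_t$. Then
$$\int F_t(q,y)^2dy=N^{2t}\,\mathbb E\Psi(Y(q)),\qquad \Psi(x)=\int\psi(y)\psi(y+x)\,dy.$$
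Since $\int\Psi=0$, we have $\Psi=\Phi'$ with $\Phi$ bounded and supported in $[-2,2]$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. Put $u=3t/4$ and $w=\chi(Y'/N^u)/Y'$, so that $|w|\le N^{-u}$ and $|w'|\lessapprox N^{-t/2}$. Then
$$\Psi(Y)=(\Phi(Y))'\,w+\Psi(Y)\big(1-\chi(Y'/N^u)\big).$$
Integrate over $q$ and take expectations. Since $\mathbb P\{|Y(q)|\le2\}\lessapprox N^{-t}$, integration by parts bounds the first term by $\lessapprox N^{-3t/2}$. By (3) with $s=0$, the second is $\lessapprox N^{-t-ct/4}$. Therefore
$$\int|E_t(\eta)_q|\,dq\le N^{2\eta}\iint F_t^2\lessapprox N^{2\eta+t-ct/4}.$$
Markov's inequality, with $\eta<ct/24$, proves the claim.

### 3.2 Improving the saving

We show that every positive exponent is admissible. Otherwise the infimum $\alpha$ of the admissible exponents lies in $(0,1)$. Take $\gamma$ from Lemma 2. Fix $t$ and an integer $K\ge24/\gamma$, and put $\tau=t/K$ and $S=\lceil N^\tau\rceil$.

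Since $\alpha+\gamma/8$ is admissible, there are $\eta_0>0$ and a set $Q$ of parameters, with complement of measure at most $KN^{-\eta_0}$, such that
$$|E_v(\eta_0)_q|\le N^{(\alpha+\gamma/8)v}\qquad\text{for }q\in Q,\ v\in\{\tau/K,2\tau/K,\dots,\tau\}. \tag{6}$$
At level $i$, cut $[0,1]$ into $S^i$ equal intervals $J$. Let $n_i(\eta)$ count the cells $J\times[y,y+1]$, $y\in\mathbb Z$, that meet $E_{i\tau}(\eta)$ and for which $J$ meets $Q$. We claim that for all sufficiently small $\eta$ and large $N$,
$$n_{i+1}(\eta)\le S^{1+\alpha-\gamma/2}\,n_i(2\eta),\qquad 2\le i<K. \tag{7}$$
Fix an interval $J$ of level $i$ that meets $Q$, and put $s=i\tau$. Let $\Lambda$ be the set of integers $y$ for which $J\times[y,y+1]$ meets $E_s(2\eta)$.

*The set $\Lambda$ is sparse in every short interval.* Let $|W|=N^v$, with $v$ as in (6), and let $q\in J$. Apply descent from $s$ to $v$ and integrate over $y\in W$. Only increments in an interval of length $\lessapprox N^v$ contribute, so
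$$|E_s(4\eta)_q\cap W|\lessapprox N^{8\eta}|E_v(8\eta)_q|.$$
Take $q_1\in J\cap Q$. By (5), $F_v(q,\cdot)$ and $F_v(q_1,\cdot)$ differ by $\lessapprox N^{-\tau}$. For small $\eta$ this gives $E_v(8\eta)_q\subset E_v(\eta_0)_{q_1}$. Averaging over $q\in J$ and using thickening, we obtain
$$\#(\Lambda\cap W)\lessapprox N^{14\eta}N^{(\alpha+\gamma/8)v}.$$
Rounding a length up to the grid in (6) costs a factor $O(S^{1/K})$. Thus, for small $\eta$,
$$\#(\Lambda\cap W)\le S^{\gamma/2}|W|^\alpha\qquad\text{whenever }1\le|W|\le S. \tag{8}$$

*Counting the next level.* Let $q_0$ be the left end of $J$, and let $J_0,\dots,J_{S-1}$ be its subintervals of level $i+1$. Put $D=T_{s+\tau}-T_s$ and $b=D'(q_0)S^{-i-1}$. Then $|b|\lessapprox1$, and Taylor's formula gives
$$|D(q)-D(q_0)-kb|\lessapprox1\qquad\text{for }q\in J_k. \tag{9}$$
Choose $M=N^{o(1)}$ larger than these two bounds by a large constant factor, and let $\Lambda^+$ be the set of integers within $M$ of $\Lambda$. For $a\in\mathbb Z$ define the random set
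$$\Lambda_a=(\Lambda^++\lfloor D(q_0)\rfloor-aS)\cap[-MS,MS].$$
Let $\sigma_a$ be $S$ times the law of the row $(b,\Lambda_a)$, restricted to $\Lambda_a\ne\emptyset$. This restriction forces $|D(q_0)-aS|\lessapprox N^s$. By (3), $\sigma_a$ has mass $\lessapprox1$, and $\sigma_a\{|b-b_0|\le\rho\}\lessapprox\rho^c$ for $\rho\ge1/S$. Together with (8), this verifies the hypotheses of Lemma 2 on $\sigma_a$.

Let $\mathcal K_a$ be the set of $(k,y)\in\{0,\dots,S-1\}^2$ for which $J_k\times[aS+y,aS+y+1]$ meets $E_{s+\tau}(\eta)$. By descent and (9), each of its points is contained in rows of mass at least $N^{-2\eta}\ge S^{-\gamma}$. Lemma 2 gives
$$\sum_a\#\mathcal K_a\le S^{\alpha-\gamma}\,S\,\mathbb E\sum_a\#\Lambda_a\lessapprox S^{1+\alpha-\gamma}\,\#\Lambda.$$
Summing over $J$ proves (7).

We now iterate (7), starting from the trivial bound $n_2\lessapprox S^4$. For small $\eta$,
$$\int_Q|E_t(\eta)_q|\,dq\le S^{-K}n_K(\eta)\lessapprox S^{2+(K-2)(\alpha-\gamma/2)}\lessapprox N^{(\alpha-3\gamma/8)t}.$$
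By Markov's inequality $\alpha-\gamma/4$ is admissible, a contradiction.

### 3.3 Removing the last points

Let $D=T_1-T_{0.9}$, and let $Y$ be the difference of two independent copies of $D$. Since $|Y''|\lessapprox N$, we can cut $[0,1]$ into $\lessapprox N^{0.1}$ intervals on which $Y'$ varies by at most $N^{0.9}/2$. So the set where $|Y|\le2$ and $|Y'|\ge N^{0.9}$ has measure $\lessapprox N^{-0.8}$. Outside a set of $q$ of measure $\lessapprox N^{-0.1}$, these two inequalities hold together with probability at most $N^{-0.7}$.

For such a $q$ and any $y$, let $p=\mathbb P\{|D(q)-y|\le1\}$. Splitting according to the size of $Y'$ and using (3) gives
$$p^2\lessapprox N^{-0.7}+pN^{-(1+c)/10},\qquad\text{so}\qquad p\lessapprox N^{-(1+c)/10}.$$

The exponent $c/20$ is admissible. Take a corresponding $\eta<c/20$ for $t=0.9$. By (5), $E_{0.9}(\eta/2)_q$ meets $\lessapprox N^{\eta/2+c/20}$ unit intervals, outside a set of $q$ of measure $N^{-\eta}$. For the remaining $q$ and every $y$, (4) gives
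$$|F_1(q,y)|\lessapprox N^{-\eta/2}+N^{0.1}N^{\eta/2+c/20}N^{-(1+c)/10}\lessapprox N^{-\eta/2}.$$
Since $\eta$ is fixed and $\varepsilon\to0$, the later members of our sequence are not counterexamples. This proves Proposition 3. □

## 4 A general method

### 4.1 Conditioning

A *conditioning of period $L$* is a $\sigma$-field $\mathcal G$ of the coefficients with the following properties:

- it is invariant under the shift by $L$;
- $\Pi_L$ is $\mathcal G$-measurable;
- given $\mathcal G$, the blocks are independent.

Every multiple of $L$ is then also a period. We may *refine* $\mathcal G$ by revealing a label that is a function of $\mathcal G$ and block 0, together with all its shifts by multiples of $L$. The result is again a conditioning.

**Lemma 4.** *For $h'<h$ there is a conditioning $\mathcal G_0$, generated by one function of each block, that determines each block up to a permutation and satisfies $H(P_0\mid\mathcal G_0)>h'L$.*

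*Proof.* Take $k$ independent pairs and a function $R$ of a pair with finitely many values. Given the multiset of pairs, the sequence of values of $R$ is a uniform arrangement of its own multiset. That multiset has polynomially many possible values, so the sequence has conditional entropy at least $kH(R)-O(\log k)$. Letting $R$ vary, we get
$$k^{-1}H(\text{sequence of pairs}\mid\text{multiset})\to H(A,B). \tag{10}$$

If $H(A,B)<\infty$, reveal the multiset of each block. It determines $\Pi_L$, and by (10) it has entropy $o(L)$. Hence $H(P_0\mid\mathcal G_0)\ge H(P_0,\Pi_L)-o(L)\ge hL-o(L)$.

If $H(A,B)=\infty$, call an odd position $i<L-1$ *free* when $B_{i-1}B_{i+1}\ne0$. Reveal the pairs at all other positions, and the multiset of the free pairs. The coefficients of $z^{i-1},z^i,z^{i+1}$ in $P_0$ then determine $\Pi_{i-1}$, $B_i$ and $A_i$ in turn. So $P_0$ determines the order of the free pairs. Their number grows linearly in $L$, and (10) gives $H(P_0\mid\mathcal G_0)/L\to\infty$. □

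### 4.2 From one block to many

Fix a conditioning $\mathcal G$ and $q\in(0,1)$. Consider the conditional law of $(X(q),X'(q))$ given $\mathcal G$. Let $\mu(\delta,\rho)$ be the mass it gives to the rectangle with half-sides $\delta,\rho$ centred at the actual value. Put $\mu_0(\delta)=\mu(\delta,\infty)$ and $\mu_1(\delta)=\mu(\delta,\delta)$, and let
$$w_i(\delta)=\min\{3,\ \log\mu_i(\delta)/\log\delta\},\qquad i=0,1.$$
In this subsection the constants in $O(\theta)$ are absolute.

**Lemma 5.** *Suppose that $\mathbb Ew_i(\delta)\to a_i$ for $i=0,1$ along some sequence $\delta\to0$. For each small $\theta>0$ there are:*

- *a refinement $\mathcal G'$, a power $r$ of $1/2$, and an interval $I$ centred at $q$;*
- *events $\Omega_n\in\mathcal G'$ that almost surely hold for all large $n$;*
- *random polynomials $\xi_j$, independent given $\mathcal G'$, with $X-\sum_j\xi_j$ measurable for $\mathcal G'$;*

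*such that the following holds on $\Omega_n$, for large $n$ and $N=r^{-n}$. For all $0\le l\le k\le m\le n$, $z\in I$ and real $y,b$, with $D=\sum_{l\le j<m}\xi_j$,*
$$\sum_{j\ge l}\|\xi_j\|_{C^2(I)}\le N^{O(\theta)}r^l, \tag{11}$$
$$\mathbb P\{|D(z)-y|\le r^m,\ |D'(z)-b|\le r^k\mid\mathcal G'\}\le N^{O(\theta)}r^{a_1(k-l)+a_0(m-k)}. \tag{12}$$
*When $k=l$, the condition on $D'$ may be omitted.*

*Proof.* Take a very small $\delta$ in the sequence. Let $L$ be the least multiple of the period with $q^L\le\delta^{1+\theta}$, and choose $r$ with $r/2<q^L\le r$. We now use blocks of length $L$.

*One block.* Cut the line and the plane into cells of side $r$. Let $p_0$ and $p_1$ be the conditional probabilities, given $\mathcal G$, of the cells that contain $P_0(q)$ and $(P_0(q),P_0'(q))$.

The remainder $X-P_0$ is conditionally independent of $P_0$. Its value and derivative at $q$ are whp at most $\delta/4$ in modulus, and whp this event has conditional probability at least $1/2$. Hence $p_i\le2\mu_i(\delta)$ whp.

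Let $\alpha_i$ be $\min(3,\log p_i/\log r)$ rounded down to a multiple of $\theta$. Call the block *large* if a coefficient of $P_0$ exceeds $r^{-\theta}$ in modulus. Whp it is not large. Define $\mathcal G'$ by revealing large blocks completely, and by revealing the label $(\alpha_0,\alpha_1)$ of every other block. There are $O(\theta^{-2})$ labels, so the actual one whp has conditional probability at least $r^\theta$.

If block $j$ is not large and its label has this property, put $a_{i,j}=(\alpha_i-\theta)^+$. Otherwise put $a_{i,j}=0$. Then $\mathbb Ea_{i,j}\ge a_i-O(\theta)$. Given $\mathcal G'$, every cell has probability at most $r^{a_{0,j}}$ for $P_j(q)$, and at most $r^{a_{1,j}}$ for $(P_j(q),P_j'(q))$.

Put $I=[q-r^2,q+r^2]$. For $z\in I$ the same cell bounds hold up to an absolute factor, and $r^{1+\theta}\le z^L\le r^{1-\theta}$. Put $\xi_j=0$ for large blocks and $\xi_j=\Pi_{jL}z^{jL}P_j$ for the others.

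*Many blocks.* Let $\ell_j=\big|\log|\Pi_{(j+1)L}/\Pi_{jL}|\big|/\log(1/r)$. For large $L$ we have $\mathbb E\ell_j\le\theta^2$. Let $\Omega_n$ be the event that
$$\Big|\sum_{j<k}(a_{i,j}-\mathbb Ea_{i,j})\Big|\le\theta n\quad(k\le n,\ i=0,1),\qquad \sum_{j<k}\ell_j\le2\theta^2\max(k,n)\quad(k\ge1).$$
By the ergodic theorem, it almost surely holds for all large $n$. On $\Omega_n$, (11) follows by summing a geometric series. We also have $|\Pi_{jL}|z^{jL}\ge r^jN^{-3\theta}$ for $j\le n$.

Call $j<n$ *calm* if $\ell_j+\dots+\ell_{i-1}\le\theta(i-j)$ for all $j<i\le n$. Covering the other indices from left to right by disjoint intervals on which this fails shows that there are at most $2\theta n$ of them.

Cut the rectangle in (12) into $N^{O(\theta)}$ rectangles whose sides are smaller by a factor $N^{5\theta}$, and fix one. Given $\xi_l,\dots,\xi_{j-1}$, landing in it confines the value at $z$ of
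$$V_j=(\Pi_{jL}z^{jL})^{-1}\sum_{j\le i<m}\xi_i$$
to an interval of length $r$. If $j<k$, it also confines $V_j'(z)$ to an interval of length $r$.

Suppose that $j$ is calm and its block is not large. Then $V_j-P_j$ and its derivative are at most $r^{1-O(\theta)}$ in modulus. So $P_j$ must fall in one of $r^{-O(\theta)}$ cells determined by the earlier blocks. This has probability at most $r^{a_{1,j}-O(\theta)}$ if $j<k$, and at most $r^{a_{0,j}-O(\theta)}$ if $j\ge k$. For the other indices use the bound 1. Multiplying over $j$ gives (12). □

**Corollary 6.** *There are constants $d_0(q)\le1$ and $d_1(q)\in[d_0(q),2]$ such that $\log\mu_i(\delta)/\log\delta\to d_i$ in probability. For $0<u<1$ and $\beta<d_0+u(d_1-d_0)$, we have $\mu(\delta,\delta^u)\le\delta^\beta$ whp. Refining the conditioning does not increase $d_0$ or $d_1$.*

*Proof.* Let $(a_0,a_1)$ be any limit point as in Lemma 5, and let $0<u\le1$. The points whose $\delta\times\delta^u$ rectangle has conditional mass above $\delta^\beta$ can be covered by $O(\delta^{-\beta})$ such rectangles, determined by $\mathcal G$. Apply (12) with $l=0$, $m=n$, $k=\lfloor un\rfloor$ and $r^n\asymp\delta$, treating the later blocks as an independent shift. If $\beta<ua_1+(1-u)a_0$ and $\theta$ is small, the union of these rectangles is missed whp.

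The same argument applies to intervals for $X(q)$, with exponent $a_0$. Hence $w_i\ge a_i-o(1)$ whp. We may take $a_i=\limsup\mathbb Ew_i$, so $w_i$ converges in probability to this value. The bounds $d_0\le1$ and $d_1\le2$ follow by counting cells in a bounded region. Finally, the covering argument also applies when the rectangles are determined by a coarser conditioning. This gives the last assertion. □

### 4.3 Entropy spreads the value and the derivative

**Lemma 7.** *Let $0<h'<h$ and take $\mathcal G_0$ from Lemma 4. For almost every $q\in(e^{-h'},1)$ we have $d_0(q)=1$ and $d_1(q)>1$.*

*Proof.* Fix $\rho<1$ and a compact interval $I_0\subset(e^{-h'},\rho)$. It is enough to prove the statement on $I_0$ for a refinement of $\mathcal G_0$.

*Reduction to a compact family.* Let $W_0=L\max_{n<L}|B_n|\prod_{n<L}\max(1,|A_n|)$, and define $W_j$ by shifting. It bounds $P_j$ on the unit disc for every permutation of the block. The sum $\Gamma=\sum_j|\Pi_{jL}|\rho^{jL}W_j$ is $\mathcal G_0$-measurable and almost surely finite.

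Call block 0 *tame* if $\Gamma\le M$ and any two distinct conditionally possible values of $P_0$ differ by at least $1/M$ in some coefficient. Define tameness of other blocks by shifting. Let $\mathcal G_1$ be the refinement that reveals all blocks that are not tame. For large $M$ we still have $H(P_0\mid\mathcal G_1)>h'L$.

Write $Z$ for the whole coefficient sequence. Let $\tilde X$ be a conditionally independent copy of $X$ given $\mathcal G_1$, and put $Y=X-\tilde X$. Then, for $\mathcal G_1$,
$$\mu(\delta,\delta')=\mathbb P\{|Y(q)|\le\delta,\ |Y'(q)|\le\delta'\mid Z\}.$$
If $j$ is the first index with $P_j\ne\tilde P_j$, then block $j$ is tame and
$$Y(z)=\Pi_{jL}z^{jL}g(z). \tag{13}$$
Here $|g|\le2M$ on $|z|<\rho$, and one of the first $L$ coefficients of $g$ has modulus at least $1/M$.

The analytic functions with these two properties and with $\min_{I_0}|g|\le1/(2M)$ form a compact family containing no constant. By Hurwitz's theorem and compactness, each such $g$, and each $g'$, is on $I_0$ a polynomial of bounded degree times a function with modulus uniformly bounded above and below. Remez's inequality therefore gives constants $C,K$ such that, for $f\in\{g,g'\}$, intervals $J\subset I_0$ and $\lambda>0$,
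$$\big|\{q\in J:|f(q)|\le\lambda\sup\nolimits_J|f|\}\big|\le C\lambda^{1/K}|J|. \tag{14}$$
Also $\sup_{I_0}|g|\ge1/C$.

*A comparison.* Let $G\subset I_0$ have positive measure, and choose an interval $I\subset I_0$ in which $G$ has density at least $0.99$. Consider finitely many estimates that hold whp as $\delta\to0$ for each $q\in G$. By Fubini's theorem, for small $\delta$ we can fix $Z$ so that they hold on a set $G_Z\subset G\cap I$ with $|G_Z|\ge0.9|I|$.

Let $G^*$ be the set of $q\in G_Z$ such that every subinterval of $I$ containing $q$ lies at least half in $G_Z$. The maximal inequality gives $|G^*|\ge|I|/2$.

Suppose that to each $Y$ we attach sets $U_Y\subset V_Y\subset I$, with $V_Y$ relatively open, such that $|U_Y\cap J|\le\lambda|J|$ for each component $J$ of $V_Y$. Then $|U_Y\cap G^*|\le2\lambda|V_Y\cap G_Z|$. Averaging over $Y$ gives
$$\inf_{q\in G_Z}\mathbb P\{q\in U_Y\mid Z\}\le4\lambda\sup_{q\in G_Z}\mathbb P\{q\in V_Y\mid Z\}. \tag{15}$$

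*First, $d_1>d_0$ almost everywhere.* Otherwise, for any $\theta>0$, there are $d\le1$ and a set $G$ of positive measure on which $d_1=d_0\in[d-\theta,d+\theta]$.

Call $Y$ *early* if the index in (13) satisfies $j<\log(1/\delta)/(h'L)$. Since $H(P_0\mid\mathcal G_1)>h'L$ and $\min I_0>e^{-h'}$, the ergodic theorem gives $c_1>0$, independent of $\theta$, such that whp:

- $\mathbb P\{Y\text{ is not early}\mid Z\}\le\delta^{1+c_1}$;
- $s(q):=|\Pi_{jL}|q^{jL}\ge\delta^{1-c_1}$ on $I_0$, for all early indices $j$.

For early $Y$ take $U_Y=\{|Y|\le\delta,\ |Y'|\le\delta\}$ and $V_Y=\{|Y|<4\delta\}$, inside $I$. For other $Y$ take both sets empty.

On $V_Y$ we have $|g|\le4\delta^{c_1}$. By (14), each component $J$ has length $O(\delta^{c_1/K})$, so $s$ is constant on it up to a factor $1+o(1)$. Since $J\ne I$, we have $|Y|=4\delta$ at one of its ends. If $J$ meets $U_Y$, it follows that $\sup_J|g'|\ge2\delta/(s|J|)$. On $U_Y\cap J$, however, (13) gives $|g'|=O(\delta\log(1/\delta)/s)$.

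Applying (14) to $g'$ yields $|U_Y\cap J|\le\delta^{c_2}|J|$, with $c_2>0$ independent of $\theta$. For small $\theta$, Corollary 6 and (15) now give $\delta^{d+2\theta}\le4\delta^{c_2}\delta^{d-2\theta}$. This is false when $4\theta<c_2$ and $\delta$ is small.

*Second, $d_0=1$ almost everywhere.* Let $G$ be a set of positive measure on which $d_1>d_0\in[d-\theta,d+\theta]$. Take
$$U_Y=\{|Y|\le\delta,\ |Y'|>\delta^\theta\},\qquad V_Y=\{|Y|<\delta^{1/2}\}.$$
By Corollary 6, $\mu(\delta,\delta^\theta)\le\mu_0(\delta)/2$ whp. So $\mathbb P\{q\in U_Y\mid Z\}\ge\delta^{d+2\theta}$ whp.

Whp we also have $\Gamma\le\log(1/\delta)$, and then $\|Y\|_{C^2(I_0)}\le\delta^{-\theta}$ for every $Y$. Cutting $I$ into intervals of length $\delta^{2\theta}/2$ shows that $|U_Y|=O(\delta^{1-3\theta})$. A component of $V_Y$ that meets $U_Y$ has length at least $\delta^{1/2+\theta}/2$. Thus (15) gives
$$\delta^{d+2\theta}=O\big(\delta^{1/2-4\theta}\,\delta^{(d-2\theta)/2}\big),$$
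so $d\ge1-14\theta$. Since $\theta$ is arbitrary, $d_0=1$ almost everywhere. □

### 4.4 Proof of part 1 of Theorem 1

Take $q$ as in Lemma 7. Put $c=d_1(q)-1$ and take $\varepsilon$ from Proposition 3. Apply Lemma 5 to $\mathcal G_0$, with $a_0=1$, $a_1=1+c$ and $\theta$ much smaller than $\varepsilon$.

Condition on $\mathcal G'$. For $N=r^{-n}$ put
$$T_t=N\sum_{j\ge(1-t)n}\xi_j,$$
and identify $I$ affinely with $[0,1]$. This change of variable and the rounding of indices cost factors independent of $n$. So for large $n$, on $\Omega_n$, (11) and (12) give the hypotheses of Proposition 3.

Let $\varphi(x)=(1-|x|)^+$ and $\varphi_\delta(x)=\varphi(x/\delta)/\delta$. For $z\in I$ define
$$f_n(y)=\mathbb E\{\varphi_{r^n}(y-X(z))\mid\mathcal G'\}.$$
Apply the proposition with $\psi$ a fixed multiple of $\varphi_r-\varphi$. A shift in $y$ does not change a supremum over $y$. Hence there is a constant $C$ such that, on $\Omega_n$,
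$$\big|\{z\in I:\|f_{n+1}-f_n\|_\infty>Cr^{\varepsilon n}\}\big|\le r^{\varepsilon n}. \tag{16}$$

By the Borel–Cantelli lemma and Fubini's theorem, for almost every $z\in I$ the functions $f_n$ almost surely converge uniformly. Their limit $f_\infty$ is a continuous density for the conditional law of $X(z)$. So $f=\mathbb Ef_\infty$ is a density of $X(z)$, and it is lower semicontinuous by Fatou's lemma.

Countably many of the intervals $I$ cover almost all of $(e^{-h'},1)$. Let $h'$ increase to $h$, and apply Lemma 1. □

## 5 The procedure

We now prove Theorem 2, so $(A,B)$ takes finitely many values.

### 5.1 Lower bounds for the density

In Section 4.4, the label of a block depends only on that block. So $\mathcal G'$ reveals the class of each block in a fixed partition of the finite set of possible blocks. For each $i$, the variables $(a_{i,j},\ell_j)$ are bounded, independent and identically distributed. By Hoeffding's inequality, $\mathbb P\{\Omega_n^c\}$ is exponentially small.

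Average (16) over the labels, and apply Markov's inequality and the Borel–Cantelli lemma in the parameter. For almost every $q\in I$, the norm $\|f_{n+1}-f_n\|_\infty$ is then exponentially small except with exponentially small probability. Fix such a $q$.

Define $g_n$ like $f_n$, with $X(q)$ replaced by the sum of its first $4n$ blocks. On $\Omega_n$ the omitted terms sum to $O(r^{3n})$, so $\|g_n-f_n\|_\infty=O(r^n)$. Hence there is $a\in(0,\log2)$ such that, for large $n$,
$$\mathbb P\{\|g_n-f_\infty\|_\infty>e^{-an}\}\le e^{-an}. \tag{17}$$
Choose an integer $K\ge1$ with $e^{-aK}<r/2$, and put
$$u_n=\big(\mathbb E\min(g_n,g_{Kn})-2^{-n}\big)^+.$$
All expectations here are finite sums. So $u_n$ is piecewise linear with compact support, and it can be computed exactly by arithmetic and comparisons.

Since $g_n\le r^{-n}$, applying (17) at $Kn$ gives
$$\mathbb E\min(g_n,g_{Kn})\le f+(1+r^{-n})e^{-aKn}.$$
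Thus $u_n\le f$ for all $n\ge n_0$, for some integer $n_0$.

In the other direction, $\min(g_n,g_{Kn})\ge f_\infty-e^{-an}$ with probability at least $1-2e^{-an}$. Integrating over $[-R,R]$ gives
$$\int u_n\ge\mathbb P\{|X(q)|\le R\}-(2+4R)e^{-an}.$$
For small $p>0$ we have $\mathbb E|qA|^p<1$, so $\mathbb E|X(q)|^p<\infty$. Taking $R=e^{an/2}$ shows that $1-\int u_n$ is exponentially small.

### 5.2 The algorithm

Put $v_n=\max(u_{n_0},\dots,u_n)$ and $v_{n_0-1}=0$.

1. Draw a uniform $U$.
2. Compute $v_n$ for $n=n_0,n_0+1,\dots$ until $\int v_n>U$.
3. Write $v_n-v_{n-1}$ as a finite sum of nonnegative functions, each supported on an interval, linear there, and zero at one end. With a second uniform, choose one of them with probability proportional to its integral.
4. Draw two uniform points of its interval. Return the larger if the function increases, and the smaller if it decreases.

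*Proof of Theorem 2.* The functions $v_n$ increase, they are at most $f$, and their integrals tend to 1. So step 2 ends almost surely, and the output has density $\sum_n(v_n-v_{n-1})$, which equals $f$ almost everywhere. Besides $q$ and the law of $(A,B)$, the program needs only the partition of the blocks and the integers $L$, $\log_2(1/r)$, $K$ and $n_0$. Stage $n$ uses $4KLn$ terms of the series. The algorithm goes beyond this stage with probability at most $1-\int u_n$, which is exponentially small. □

### 5.3 Analysis of running time

Stage $n$ sums over exponentially many coefficient sequences and takes $e^{O(n)}$ operations. The running time therefore has a finite moment of some positive order. The proof does not show that this order can be taken to be 1. We leave open whether finite mean time is possible all the way down to the threshold with arithmetic and comparisons alone.

## References

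[1] G. Alsmeyer, A. Iksanov and U. Rösler. On distributional properties of perpetuities. *J. Theoret. Probab.* 22, 2009.

[2] J. Blanchet and K. Sigman. On exact sampling of stochastic perpetuities. *J. Appl. Probab.* 48A, 2011.

[3] J. Bourgain. The discretized sum-product and projection theorems. *J. Anal. Math.* 112, 2010.

[4] G. Cheng, X. Fang, X. Ma and H. Zhang. Absolute continuity and sharp integrability thresholds for algebraic Bernoulli convolutions outside the Salem case. arXiv:2612.39357, 2026.

[5] K. Cloud and M. Huber. Fast perfect simulation of Vervaat perpetuities. arXiv:1510.01780, 2015.

[6] L. Devroye. Simulating perpetuities. *Methodol. Comput. Appl. Probab.* 3, 2001.

[7] L. Devroye and O. Fawzi. Simulating the Dickman distribution. *Statist. Probab. Lett.* 80, 2010.

[8] P. Erdős. On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61, 1939.

[9] O. Fawzi. Efficient sampling from perpetuities using coupling from the past. Research report, 2007.

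[10] D.-J. Feng and H. Hu. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.* 62, 2009.

[11] J. A. Fill and M. Huber. Perfect simulation of Vervaat perpetuities. *Electron. J. Probab.* 15, 2010.

[12] W. He. Orthogonal projections of discretized sets. *J. Fractal Geom.* 7, 2020.

[13] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180, 2014.

[14] M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.

[15] W. S. Kendall. Geometric ergodicity and perfect simulation. *Electron. Commun. Probab.* 9, 2004.

[16] S. Kittle and C. Kogler. On $L^p$ density of self-similar measures and Bernoulli convolutions. arXiv:2611.17277, 2026.

[17] Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* 102, 2000.

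[18] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 1996.

[19] S. Saglietti, P. Shmerkin and B. Solomyak. Absolute continuity of non-homogeneous self-similar measures. *Adv. Math.* 335, 2018.

[20] P. Shmerkin. On the exceptional set for absolute continuity of Bernoulli convolutions. *Geom. Funct. Anal.* 24, 2014.

[21] P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.* 189, 2019.

[22] B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142, 1995.
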